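# On nonconvex monotone perturbations of time dependent convex subdifferentials: existence in the plane and a counterexample in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $\dot x\in-\partial\phi(t,x)+G(x)+f(t)$ in a separable Hilbert space. Here $\phi$ is convex in $x$, of compact type and satisfies Yotsutani's condition in $t$, while $G$ is bounded and upper semicontinuous, with compact values that need not be convex. When $\phi$ does not depend on $t$, $f=0$ and $G$ is cyclically monotone, solutions exist by a theorem of Cellina–Staicu. We prove that this theorem extends to all such time dependent $\phi$ if and only if the dimension is at most two. In the plane $G$ need only be monotone. In dimension three existence fails already for the sweeping process by a compact convex set moving in a Lipschitz way. For cyclically monotone $G$, existence is restored in every dimension if the Moreau envelope of $\phi$ is subdifferentiable in $t$ at almost every time, uniformly on bounded sets.

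*Keywords:* convex subdifferential, sweeping process, nonconvex perturbation, upper semicontinuity, cyclic monotonicity, Young measure, strong solution

*Classification:* 34A60, 34G25, 47H05

## 1. Introduction.

This paper is concerned with the Cauchy problem

$$(*)\qquad \left\{\begin{array}{l}\dot x(t)\in-\partial\phi(t,x(t))+G(x(t))+f(t)\ \text{ a.e.}\\ x(0)=x_0\end{array}\right\}$$

in a separable Hilbert space $H$. The function $\phi(t,\cdot)$ is convex, and the multifunction $G$ is upper semicontinuous but not convex valued.

Building on Kenmochi [10] and Yotsutani [18], Papageorgiou [13] proved two existence theorems for multivalued perturbations of a time dependent subdifferential of compact type. One covers lower semicontinuous perturbations with nonconvex values, and the other upper semicontinuous perturbations with convex values. The remaining case, upper semicontinuous and nonconvex, needs a structural assumption. For instance, $\dot x\in-\operatorname{sgn}x$, with $\operatorname{sgn}0=\{-1,1\}$, has no solution starting from $0$.

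Bressan–Cellina–Colombo [3] found such an assumption for $\phi=0$ in $\mathbf R^n$, namely cyclic monotonicity of $G$. Ancona–Colombo [1] added a Carathéodory term, and Cellina–Staicu [6] added the subdifferential of a time independent $\phi$. Note that $G$ and $\partial\phi$ enter $(*)$ with opposite signs. Guillaume–Syam [7] took up the time dependent problem and studied its local approximate and strong solutions; theirs is the work closest to ours. Whether monotonicity can replace cyclic monotonicity is listed as an open question, even for $\phi=0$, by Ivanov–Krastanov–Ribarska [8].

The two theorems of [13] suggest that Yotsutani's condition should also carry the Cellina–Staicu theorem over to time dependent $\phi$. We show that this depends on the dimension. Let $\phi$ satisfy the hypothesis of [13], and let $G$ be bounded, upper semicontinuous and compact valued.

* If $\dim H\le2$ and $G$ is monotone, cyclically or not, then $(*)$ has a solution (Theorem 3.2).
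* If $\dim H\ge3$, then $(*)$ may have no local solution (Theorem 4.2). In our example $(*)$ is a perturbation of Moreau's sweeping process [12] with a Lipschitz moving convex set, and $G$ is cyclically monotone with at most two values at each point. So no existence theorem in these dimensions can rest on conditions of Kenmochi–Yotsutani type alone.
* In any dimension, $(*)$ has a solution if $G$ is cyclically monotone and the Moreau envelope of $\phi$ satisfies a uniform one-sided differentiability condition in $t$ (Theorem 5.1).

The first two statements are the main results. The proofs in [3] and [6] obtain strong convergence of velocities from an energy identity, and Theorem 5.1 follows that method. A set that is merely Lipschitz in time can, however, vibrate at arbitrarily high frequencies arbitrarily near a trajectory. The planar proof allows the velocities to oscillate and shows that the limit is a solution nevertheless. The counterexample uses the vibration to neutralize a relay, an effect known in control theory as dither (Zames–Shneydor [19]). We close with a parabolic problem with relay feedback.

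## 2. Preliminaries.

Let $T=[0,b]$. The inner product of $H$ is $(\cdot,\cdot)$, and $\sigma_K$, $\delta_K$ are the support and indicator functions of a set $K$. For standard facts on convex functions and monotone operators we refer to [4] and [14]. The hypothesis on $\phi$ is that of [18], together with the compactness condition of [13].

$\underline{H(\phi)}$: $\phi:T\times H\to\mathbf R\cup\{+\infty\}$ has the following properties.

1. Each $\phi(t,\cdot)$ is proper, convex and lower semicontinuous, and the sets $\{x:\|x\|^2+\phi(t,x)\le c\}$ are compact.
2. There is $\alpha\in[0,1]$, and for every integer $r\ge1$ there are a constant $K_r>0$, an absolutely continuous $\gamma_r$ with $\dot\gamma_r\in L^\beta(T)$, $\beta=\max\{2,1/(1-\alpha)\}$, and a function $h_r$ of bounded variation, with the following property. If $t\le s$, $x\in\operatorname{dom}\phi(t,\cdot)$ and $\|x\|\le r$, then $\phi(t,x)+K_r\ge0$ and some $\hat x$ satisfies
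$$\|\hat x-x\|\le|\gamma_r(s)-\gamma_r(t)|(\phi(t,x)+K_r)^\alpha,$$
$$\phi(s,\hat x)\le\phi(t,x)+|h_r(s)-h_r(t)|(\phi(t,x)+K_r).$$

$\underline{H(G)_1}$: $G:H\to2^H$ has nonempty compact values and bounded range, is upper semicontinuous for the norm topology, and is monotone: $(g-g',x-x')\ge0$ for $g\in G(x)$, $g'\in G(x')$.

$\underline{H(G)_2}$: $H(G)_1$ holds and $G$ is cyclically monotone. Equivalently, by Rockafellar's theorem, $G\subseteq\partial\psi$ for a Lipschitz convex function $\psi$.

Throughout, $f\in L^2(T,H)$. A *strong solution* of $(*)$ is an absolutely continuous $x$ with $x(0)=x_0$ such that $g+f-\dot x\in\partial\phi(t,x)$ a.e. for a measurable selector $g$ of $G(x(\cdot))$. The set of strong solutions is denoted by $S(x_0)$.

We use the following result of Yotsutani [18], in the form recorded in the proof of Theorem 3.1 of [13].

**Proposition 2.1.** *If $H(\phi)$ holds and $x_0\in\operatorname{dom}\phi(0,\cdot)$, then for every $k\in L^2(T,H)$ the problem $\dot x+\partial\phi(t,x)\ni k$, $x(0)=x_0$, has a unique strong solution. If $k$ ranges over a family dominated by one function in $L^2(T)$, then $\|\dot x\|_{L^2}$ and $\sup_t|\phi(t,x(t))|$ stay bounded, and the solutions form a relatively compact subset of $C(T,H)$.*

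For $\lambda>0$ the Moreau envelope is
$$\phi_\lambda(t,w)=\min_x\Big\{\phi(t,x)+\frac1{2\lambda}\|w-x\|^2\Big\}.$$
Its gradient $\eta=\nabla\phi_\lambda(t,w)$ is Lipschitz in $w$ and is characterized by $\eta\in\partial\phi(t,w-\lambda\eta)$. By $H(\phi)(2)$, $\phi_\lambda(\cdot,w)$ is upper semicontinuous from the right outside a countable set. Hence it is measurable, and so is $\nabla\phi_\lambda(\cdot,w)$.

Since $\eta\in\partial\phi(t,x)$ means $\eta=\nabla\phi_1(t,x+\eta)$, the graph of $\partial\phi$ is measurable. By Aumann's selection theorem [17], an absolutely continuous function that satisfies $(*)$ pointwise a.e. is therefore a strong solution.

We say that $G$ has *approximate potentials* if, for every $\bar x\in H$ and $\varepsilon>0$, there are a ball $B$ centered at $\bar x$ and a Lipschitz function $\psi$ on $B$ such that

$$(g,x'-x)\le\psi(x')-\psi(x)+\varepsilon\|x'-x\|\qquad(x,x'\in B,\ g\in G(x)).\tag{2.1}$$

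This is a form of the cyclic submonotonicity of Janin [9]. It clearly holds under $H(G)_2$.

**Lemma 2.2.** *Let $G$ satisfy $H(G)_1$ and have approximate potentials. Let $x_n$ be bounded in $W^{1,2}(T,H)$ and converge uniformly to $x$. Suppose that either*

(a) *each $g_n$ is a measurable selector of $G(x_n(\cdot))$, or*

(b) *each $g_n$ is constant on the intervals $[ib/n,(i+1)b/n)$, with value in $G(x_n(ib/n))$.*

*Then every weak cluster point of $(g_n,\dot x_n-\dot x)$ in $L^2(T)$ is nonpositive a.e.*

PROOF: We may assume that $(g_n,\dot x_n)\to a$ and $\|\dot x_n\|\to k$ weakly in $L^2(T)$. Let $t>0$ be a Lebesgue point of $a$ and $k$ at which $x$ is differentiable. Take $\psi$ as in (2.1) with $\bar x=x(t)$. For $s<t$ close to $t$,

$$\int_s^t(g_n,\dot x_n)\le\psi(x_n(t))-\psi(x_n(s))+\varepsilon\int_s^t\|\dot x_n\|+o(1).$$

In case (a) this follows by differentiating $\psi\circ x_n$. In case (b) it follows by summing (2.1) over the grid, the two incomplete intervals contributing $O(n^{-1/2})$.

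Let $n\to\infty$ and use (2.1) once more. For every $g\in G(x(t))$ we get

$$\int_s^ta\le(g,x(t)-x(s))+\varepsilon\|x(t)-x(s)\|+\varepsilon\int_s^tk.$$

Divide by $t-s$, and let $s\uparrow t$ and then $\varepsilon\downarrow0$. This gives $a(t)\le(g,\dot x(t))$ for all $g\in G(x(t))$. By upper semicontinuity, $a(t)\le\liminf(g_n(t),\dot x(t))$. Fatou's lemma finishes the proof. ∎

## 3. Existence in the plane.

We first show that in the plane monotonicity alone gives approximate potentials.

**Lemma 3.1.** *If $H=\mathbf R^2$ and $H(G)_1$ holds, then $G$ has approximate potentials.*

PROOF: We may take $\bar x=0$ and assume that $G$ has its values in the unit disc. Let $g=(g_1,g_2)$ be a Borel selector of $G$, and put $\sigma=\sigma_{G(0)}$. Monotonicity gives $(g(x),x)\ge\sigma(x)$, and $\operatorname{dist}(g(x),G(0))\to0$ as $x\to0$. Consequently

$$g(rx)\to\nabla\sigma(x)\ \text{ as }r\downarrow0,\quad\text{whenever $\sigma$ is differentiable at }x.\tag{3.1}$$

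Divide the plane into finitely many equal sectors with vertex $0$. In suitable orthonormal coordinates each one is $\{0\le x_2\le kx_1\}$, where $k<1$ is as small as we please. Let $\Sigma$ be the part of such a sector where $0<x_1\le\delta$.

Put $c=\sigma(1,0)$. For small $\delta$, the two properties of $g$ above give $c-2k\le g_1\le c+k$ on $\Sigma$. Write $x'\preceq x$ if $x_2-x_2'\ge\sqrt k\,|x_1-x_1'|$. By monotonicity, $g_2(x')\le g_2(x)+3\sqrt k$ whenever $x'\preceq x$ and both points lie in $\Sigma$.

For $x\in\mathbf R^2$ define, with $\sup\emptyset=-1$,
$$\hat g(x)=\sup\{g_2(x'):x'\in\Sigma,\ x'\preceq x\},\qquad\Psi(x)=\int_0^{x_2}\hat g(x_1,s)\,ds.$$
Then $|\hat g|\le1$ everywhere and $|\hat g-g_2|\le3\sqrt k$ on $\Sigma$. Moreover $\hat g(x_1+h,s)\le\hat g(x_1,s+\sqrt k|h|)$. Integrating this in $s$, we see that $\Psi$ is Lipschitz on $\{x_2\ge0\}$, with $|\partial_1\Psi|\le2\sqrt k$ and $\partial_2\Psi=\hat g$ a.e.

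The function $cx_1+\Psi(x)$ equals $\sigma$ on the lower edge of $\Sigma$. At the point $(r,kr)$ of the upper edge it exceeds $\sigma$ by
$$m(r)=cr+\Psi(r,kr)-r\sigma(1,k)=r\int_0^k[\hat g(r,rs)-\partial_2\sigma(1,s)]\,ds.$$
The first expression gives $|m'|\le4\sqrt k$. The second, with (3.1), gives $|m(r)|\le4k^{3/2}r$ for $r\le\delta$, if $\delta$ is small enough. Hence
$$\psi(x)=cx_1+\Psi(x)-m(x_1)\frac{x_2}{kx_1}$$
equals $\sigma$ on both edges, and $|\nabla\psi-g|\le C\sqrt k$ a.e. in $\Sigma$ with an absolute constant $C$.

Choose $k$ with $C\sqrt k\le\varepsilon$. The functions built in the different sectors form one Lipschitz function $\psi$ on a disc $B$ about $0$.

Fix $x\in B$ and $g_0\in G(x)$. For almost every $x'\in B$, we have $|\nabla\psi-g|\le\varepsilon$ a.e. on the segment $(x,x')$. On this segment $(g,x'-x)\ge(g_0,x'-x)$. Integration gives (2.1) for almost every $x'$, and continuity gives it for all $x'$. ∎

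**Theorem 3.2.** *If $\dim H\le2$, hypotheses $H(\phi)$, $H(G)_1$ hold and $x_0\in\operatorname{dom}\phi(0,\cdot)$, then $S(x_0)$ is a nonempty compact subset of $C(T,H)$.*

PROOF: Adding an idle coordinate if necessary, we may assume that $H=\mathbf R^2$.

*Step 1: approximation.* Put $\lambda_n=n^{-1/2}$. Solve, one grid interval after another,
$$\dot x_n=g_n+f-\eta_n,\qquad\eta_n(t)=\nabla\phi_{\lambda_n}(t,x_n(t)),\qquad x_n(0)=x_0,$$
with $g_n$ as in Lemma 2.2(b). This is a Carathéodory equation, Lipschitz in $x$. Its right side is square integrable in $t$, because $|\nabla\phi_\lambda(t,\bar x(t))|\le|\dot{\bar x}(t)|$ along the solution $\bar x$ of Proposition 2.1 with $k=0$.

To bound $\eta_n$ we argue as in [5]. Let $\bar x_n$ be the solution of Proposition 2.1 with $k=g_n+f$. The functions $\bar\eta_n=g_n+f-\dot{\bar x}_n$ are bounded in $L^2$. Subtracting the two equations gives $\int_T(\eta_n-\bar\eta_n,x_n-\bar x_n)\le0$. Monotonicity gives $(\eta_n-\bar\eta_n,x_n-\lambda_n\eta_n-\bar x_n)\ge0$. Hence $\int_T(\eta_n-\bar\eta_n,\eta_n)\le0$, so that $\|\eta_n\|_{L^2}\le\|\bar\eta_n\|_{L^2}$.

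Thus $\dot x_n$ is bounded in $L^2$, and $x_n$ varies by $O(\lambda_n)$ on each grid interval. Along a subsequence, $x_n\to x$ uniformly and $v_n=\dot x_n-\dot x\to0$ weakly in $L^2$.

*Step 2: a Young measure.* Let $X=\mathbf R^2\cup S_\infty$ be the compactification of the plane by a circle at infinity. We identify the points of $S_\infty$ with the directions $e=e_\theta=(\cos\theta,\sin\theta)$. Put $\zeta_n=(x_n-x)/\lambda_n$.

By the basic theorem on Young measures ([2], [16]), a subsequence of $(\zeta_n,g_n,v_n)$ generates probability measures $\nu_t$ in the variables $(\zeta,g,v)\in X\times\mathbf R^2\times\mathbf R^2$, with the following properties.

* For a.e. $t$, $\int|v|^2d\nu_t<\infty$, and $\nu_t$ is carried by the cluster points of $(\zeta_n(t),g_n(t),v_n(t))$.
* If $\Phi$ is continuous and grows at most linearly in $v$, uniformly for bounded $g$, then $\Phi(\zeta_n,g_n,v_n)\to\int\Phi\,d\nu_t$ weakly in $L^1(T)$.

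Let $V\in C^1(\mathbf R^2)$ have a gradient that extends continuously to $X$. Then $\lambda_nV(\zeta_n)\to0$ uniformly, and its time derivative is $(\nabla V(\zeta_n),v_n)$. Therefore, for a.e. $t$,

$$\int(\nabla V(\zeta),v)\,d\nu_t=0.\tag{3.2}$$

By separability of $C(X)$, the exceptional set can be chosen independent of $V$. In particular $\int v\,d\nu_t=0$. Lemmas 2.2 and 3.1 give $\int(g,v)\,d\nu_t\le0$ for a.e. $t$.

Fix $t$ with all these properties, write $\nu=\nu_t$, and set
$$P=G(x(t))+f(t)-\dot x(t),\qquad Q=\partial\phi(t,x(t)),$$
$$p=g+f(t)-\dot x(t),\qquad\eta=p-v.$$
Then

$$\int(p,v)\,d\nu\le0.\tag{3.3}$$

The graphs of $G$ and $\partial\phi(t,\cdot)$ are closed, so $p\in P$ and $\eta\in Q$ hold $\nu$-a.e. For $q\in Q$ and $g'\in G(x(t))$, monotonicity gives
$$(\eta_n(t)-q,\ \zeta_n(t)-\eta_n(t))\ge0,\qquad(g_n(t)-g',\ \zeta_n(t)+O(1))\ge0.$$
Passing to cluster points, we obtain $\nu$-a.e.:

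(i) if $\zeta\in\mathbf R^2$, then $\eta=\operatorname{proj}_Q\zeta$;

(ii) if $\zeta=e\in S_\infty$, then $(p,e)=\sigma_P(e)$ and $(\eta,e)=\sigma_Q(e)$.

The inclusion $(*)$ holds at $t$ exactly when $P\cap Q\ne\emptyset$. Suppose that $P\cap Q=\emptyset$, so that $v\ne0$ $\nu$-a.e. Write $\nu=\nu'+\nu''$, where $\nu'$ and $\nu''$ are the restrictions to $\{\zeta\in\mathbf R^2\}$ and $\{\zeta\in S_\infty\}$. We show that each of them, unless it vanishes, contributes a positive amount to (3.3). Below, $R$ is a large integer and $Q_R=\{q\in Q:|q|\le R\}$.

*Step 3: the finite part.* Let $V\in C^1(\mathbf R^2)$ have bounded gradient. Apply (3.2) to $\chi(\zeta/L)V(\zeta)$, where $\chi\in C_c^1$ equals $1$ near $0$, and let $L\to\infty$. The gradients stay uniformly bounded, so

$$\int(\nabla V(\zeta),v)\,d\nu'=0.\tag{3.4}$$

Take $V=\frac12|\zeta|^2-\frac12\operatorname{dist}(\zeta,Q_R)^2$, whose gradient is $\operatorname{proj}_{Q_R}\zeta$. By (i), this gradient equals $\eta$ if $|\eta|\le R$, and has norm less than $|\eta|$ otherwise. Letting $R\to\infty$, we get $\int(\eta,v)\,d\nu'=0$. Hence
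$$\int(p,v)\,d\nu'=\int|v|^2d\nu',$$
which is positive unless $\nu'=0$.

*Step 4: the part at infinity.* Put $v_r=(v,e_\theta)$ and $v_\theta=(v,de_\theta/d\theta)$. Let $\vartheta$ be a $C^1$ function on the circle. Subtract (3.4) from (3.2), for a function $V$ that equals $r\vartheta(\theta)$ in polar coordinates when $r\ge1$ and vanishes near $0$. The result is

$$\int[\vartheta(\theta)v_r+\vartheta'(\theta)v_\theta]\,d\nu''=0.\tag{3.5}$$

Consider the signed measure $j(E)=\int_{\{\theta\in E\}}v_\theta\,d\nu''$ on the circle. By (3.5), its distributional derivative is a finite measure. So $j$ has a bounded density, and in particular has no atoms. By mollification, (3.5) extends to Lipschitz functions $\vartheta$, with any bounded Borel representative of $\vartheta'$.

Let $D$ be the countable set of angles at which $\sigma_P$ or one of the $\sigma_{Q_R}$ is not differentiable. Use
$$\vartheta(\theta)=\sigma_P(e_\theta)-\sigma_{Q_R}(e_\theta),$$
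with $\vartheta'=0$ on $D$. Where $|\eta|\le R$, (ii) gives $\vartheta=v_r$, and also $\vartheta'=v_\theta$ if $\theta\notin D$. Where $|\eta|>R$, both $|\vartheta|$ and $|\vartheta'|$ are at most $\max_P|\cdot|+|\eta|$. Dominated convergence as $R\to\infty$ yields
$$\int\big[v_r^2+1_{\{\theta\notin D\}}v_\theta^2\big]\,d\nu''=0.$$
Since $v\ne0$, it follows that $v_r=0$ and $\theta\in D$, $\nu''$-a.e.

Fix $\theta\in D$ for which the restriction $\nu^\theta$ of $\nu''$ to this angle is nonzero. Since $v_r=0$ and $j(\{\theta\})=0$, we have $\int v\,d\nu^\theta=0$.

Let $\bar\eta\in Q$ be the mean of $\eta$ with respect to $\nu^\theta$. The three points $p,\eta,\bar\eta$ lie on the line $\{(\cdot,e_\theta)=\sigma_Q(e_\theta)\}$. The segment $[\eta,\bar\eta]$ lies in $Q$, and $p$ does not. Hence $(p-\bar\eta,p-\eta)>0$, and
$$\int(p,v)\,d\nu^\theta=\int(p-\bar\eta,p-\eta)\,d\nu^\theta>0.$$
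Summing over $D$ and using Step 3, we contradict (3.3). So $x\in S(x_0)$.

*Step 5: compactness.* By Proposition 2.1 it suffices to show that $S(x_0)$ is closed. Let $x_n\in S(x_0)$, with selectors $g_n$, converge uniformly to $x$. On each set $\{x_n=x\}$ we have $\dot x=\dot x_n$ a.e., so $(*)$ holds a.e. on the union $E$ of these sets.

Let $\zeta_n(t)\in S_\infty$ be the direction of $x_n(t)-x(t)$, and let $\zeta_n(t)=0$ if this difference vanishes. Form $\nu_t$ as before. For a.e. $t\notin E$ it is carried by $\{\zeta\in S_\infty\}$ and satisfies (ii). It satisfies (3.3) by Lemma 2.2(a). It satisfies (3.5), as we see by differentiating the Lipschitz function $r\vartheta(\theta)$ along $x_n-x$. Step 4 now shows that $(*)$ holds at $t$. ∎

**Remark.** Apart from measurability and the bounds of Proposition 2.1, the proof uses only the maximal monotonicity of $\partial\phi(t,\cdot)$ at each fixed time.

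## 4. Nonexistence in dimension three.

We work in $\mathbf R^3$ with coordinates $x=(y,u,z)$. In the example, a constant force presses a particle onto a floor with a shallow groove along $u=0$. A repelling relay pushes the particle out of the groove, and so drives it away from the apex of a wedge $|u|\le\kappa(t)y$. The wedge closes at a sequence of times tending to $0$, which returns the particle to the groove at a point with $y>0$. There the floor vibrates, the relay averages out, and the particle is trapped. This will be incompatible with its having left the apex.

Let $\chi\in C^\infty(\mathbf R)$ be positive on $(1/2,2)$ and zero elsewhere. Define
$$d(\theta,y)=\sum_{j\in\mathbf Z}4^{-j}\chi(2^jy)\sin(4^j\theta).$$
At most two terms are nonzero for each $y$, and $d=0$ for $y\le0$. The function $d(\theta,\cdot)$ is $C^1$, and there is $A\ge1$ such that

$$|d|\le Ay^2,\qquad|d_y|\le A|y|,\qquad|d_\theta|\le A,\qquad|d_{yy}|\le A\ \ (y\neq0).\tag{4.1}$$

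**Lemma 4.1.** *There is $c\in(0,1)$ with the following property. For every $y>0$, the function $d(\cdot,y)$ has a period $\Pi(y)\le8\pi y^2$, and each of the two inequalities $\pm d(\theta,y)>3cy^2$ holds on at least one third of every interval of length $\Pi(y)$.*

PROOF: Since $d(4\theta,2y)=4d(\theta,y)$, it is enough to treat $y\in[1,2]$ with $\Pi(y)=8\pi$. For these $y$,
$$d(\theta,y)=\chi(y)\sin\theta+4\chi(y/2)\sin(\theta/4).$$
This is an odd, nonzero trigonometric polynomial, so it is positive on half of a period. The measure of $\{\theta\in[0,8\pi]:d(\theta,y)>3cy^2\}$ is lower semicontinuous in $y$ and increases to $4\pi$ as $c\downarrow0$. By compactness of $[1,2]$, one value of $c$ makes it exceed $8\pi/3$ for all $y$. Oddness gives the other inequality. ∎

Fix $N$ and then $\varepsilon>0$ so that

$$N>128\pi A/c,\qquad\varepsilon(1+AN+34A^2)\le\tfrac1{10}.\tag{4.2}$$

In particular $A\varepsilon<1/4000$. For $t\in[0,1]$ let $\kappa(t)=\operatorname{dist}(t,\{1,\frac12,\frac13,\dots\})$, and put

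$$q(t,y,u)=\varepsilon\big[\tfrac12|u|+Ay^2+d(Nt/\varepsilon,y)\big],$$
$$C(t)=\{(y,u,z):0\le y\le1,\ |u|\le\kappa(t)y,\ q(t,y,u)\le z\le1\}.$$

By (4.1), $q(t,\cdot,\cdot)$ is convex, and $0\le q<1$ when $|u|\le y\le1$. So $C(t)$ is compact, convex and contains $0$.

The map $C(\cdot)$ is Lipschitz for the Hausdorff metric. Indeed, a point of $C(t)$ is moved into $C(s)$ by truncating $u$ to $[-\kappa(s)y,\kappa(s)y]$ and then raising $z$ if necessary. These two moves have lengths at most $|t-s|$ and $(AN+1)|t-s|$. Hence $\phi(t,\cdot)=\delta_{C(t)}$ satisfies $H(\phi)$, with $\alpha=0$ and $h_r=0$.

Next let
$$\psi(y,u,z)=\max\{u-z+2\varepsilon Ay^2,\ z-u\}-z/\varepsilon,$$
where $y^2$ is replaced by $2|y|-1$ for $|y|>1$. Let $G(x)$ be the set of gradients of the branches that attain the maximum at $x$. Then $G\subseteq\partial\psi$ and $H(G)_2$ holds. For $|y|\le1$, $G(x)$ consists of the vectors

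$$\big(2(1+\omega)\varepsilon Ay,\ \omega,\ -\omega-1/\varepsilon\big)\quad\text{with}\quad\omega\in\{-1,1\},\quad\omega\,(u-z+\varepsilon Ay^2)\ge0.\tag{4.3}$$

**Theorem 4.2.** *Let $\dim H\ge3$. There are compact convex sets $C(t)\ni0$, Lipschitz in $t\in[0,1]$ for the Hausdorff metric, and a multifunction $G$ satisfying $H(G)_2$, with at most two points in each value, such that*
$$\dot x(t)\in-\partial\delta_{C(t)}(x(t))+G(x(t))\ \text{ a.e.},\qquad x(0)=0,$$
*has no strong solution on any interval $[0,\tau]$, $\tau>0$.*

PROOF: It suffices to treat $H=\mathbf R^3$. In the general case we place $C(t)$ in a three dimensional subspace and compose $G$ with the orthogonal projection onto it.

Suppose that $x=(y,u,z)$ is a solution on $[0,\tau]$. By continuity, $x(t)\in C(t)$ for all $t$. Decreasing $\tau$, we may assume that $y<1$ and $z<1$.

For a.e. $t$ we have $\kappa(t)>0$. Near $x(t)$, the set $C(t)$ is then defined by the convex constraints $(q-z)/\varepsilon\le0$ and $|u|-\kappa y\le0$, which satisfy Slater's condition. So for a.e. $t$ there are $\omega$ as in (4.3), multipliers $\lambda,\mu\ge0$ and subgradients $s_1,s_2$ of $|\cdot|$ at $u$ such that

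$$\dot y=\mu\kappa+\rho,\qquad\dot u=\omega-\tfrac12\lambda s_1-\mu s_2,\qquad\dot z=-\omega+\frac{\lambda-1}\varepsilon.\tag{4.4}$$

Here $\lambda=0$ if $z>q$, and $\mu=0$ if $|u|<\kappa y$. The remainder is
$$\rho=2(1+\omega)\varepsilon Ay-\lambda(2Ay+d_y),\qquad\text{so that}\qquad|\rho|\le4A(1+\lambda)y.$$

*Step 1: the particle stays on the floor.* Almost everywhere on $\{y=0\}$ we have $\dot y=0$, and so $\mu=0$. Almost everywhere on $\{|u|=\kappa y>0\}$ we may differentiate this equality. With $s=\operatorname{sgn}u$ we get
$$\mu(1+\kappa^2)=s\omega-\tfrac12\lambda-\dot\kappa y-\kappa\rho.$$
In all cases, therefore,
$$\mu\le6A(1+\lambda),\qquad|\dot y|\le10A(1+\lambda),\qquad|\dot u|\le7A(1+\lambda).$$

Let $\hat q(t)=q(t,y(t),u(t))$. By (4.1), $|\hat q'|\le AN+34A^2\varepsilon(1+\lambda)$. Then (4.2) gives
$$\varepsilon(1+|\hat q'|)\le(1+\lambda)/10.$$
On $\{z>\hat q\}$ we have $\lambda=0$, and so $\varepsilon(\dot z-\hat q')\le-9/10$ a.e. there. Since $z(0)=\hat q(0)$, it follows that $z\equiv\hat q$.

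The last equation in (4.4) now gives $|\lambda-1|\le(1+\lambda)/10$. Hence, a.e.,

$$\tfrac34\le\lambda\le\tfrac54,\qquad\mu\le14A,\qquad|\dot u|\le16A,\qquad|\rho|\le9Ay.\tag{4.5}$$

*Step 2: $y(t)>0$ for every $t>0$.* On $\{y=0\}$ we have $u=0$, so $\dot u=0$ and $\mu=0$ a.e. on this set. At such times (4.4) would give $1=|\omega|\le\lambda/2\le5/8$. Thus $y>0$ a.e. Since $\dot y\ge-9Ay$, the function $y$ cannot return to zero.

*Step 3: $|u(t)|<c\varepsilon y(t)^2$ for every $t>0$.* First note that if $|u|\le c\varepsilon y^2$ and $\mu>0$, then $\kappa=|u|/y\le c\varepsilon y$. By (4.4) and (4.5),

$$|\dot y|\le10Ay\quad\text{a.e. on }\{|u|\le c\varepsilon y^2\}.\tag{4.6}$$

Suppose that the assertion fails at some positive time. Choose an earlier time $t_0$ of the form $1/k$. Then $\kappa(t_0)=0$, so $u(t_0)=0$, while $y(t_0)>0$. Let $t_1$ be the first time after $t_0$ at which $|u|=c\varepsilon y^2$. Put
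$$r=y(t_1),\qquad s=\operatorname{sgn}u(t_1),\qquad\ell=\varepsilon\Pi(r)/N,\qquad J=[t_1-\ell,t_1].$$

By (4.2), $16A\ell<c\varepsilon r^2=|u(t_1)|$. Since $|\dot u|\le16A$, it follows that $J\subset(t_0,t_1]$ and $su>0$ on $J$. Also $10A\ell<c\varepsilon$, so (4.6) gives $|y-r|\le2c\varepsilon r$ on $J$. By (4.1), $|d(\theta,y)-d(\theta,r)|\le cr^2$ there, for every $\theta$.

Because $z=\hat q$, the switching function in (4.3) satisfies, on $J$,
$$s(u-z+\varepsilon Ay^2)=s\Big(u-\frac\varepsilon2|u|\Big)-\varepsilon s\,d(Nt/\varepsilon,y)\le\varepsilon\big[3cr^2-s\,d(Nt/\varepsilon,r)\big].$$
By Lemma 4.1 the right side is negative on at least one third of $J$, and there $s\omega=-1$.

On $J$ we have $s\dot u\le s\omega-3/8$, by (4.4) and (4.5). Therefore
$$|u(t_1)|-|u(t_1-\ell)|\le\Big(\frac13-\frac38\Big)\ell=-\frac\ell{24}.$$
By (4.6), the function $c\varepsilon y^2$ changes on $J$ by at most $20A\varepsilon\ell<\ell/24$. So $|u|-c\varepsilon y^2$ is smaller at $t_1$ than at $t_1-\ell$, where it is negative. This contradicts the choice of $t_1$.

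*Step 4: conclusion.* By Step 3 and (4.6), $|\dot y|\le10Ay$ a.e. on $[0,\tau]$. Since $y(0)=0$, Gronwall's inequality gives $y\equiv0$. This contradicts Step 2. ∎

Theorems 3.2 and 4.2 together give the following.

**Corollary 4.3.** *Problem $(*)$ has a strong solution for all data satisfying $H(\phi)$, $H(G)_2$ and $x_0\in\operatorname{dom}\phi(0,\cdot)$ if and only if $\dim H\le2$. The same is true with $H(G)_1$ in place of $H(G)_2$.*

**Remarks.** In the example, the convexified problem has the solution $x\equiv0$, in agreement with [13].

The failure does not come from the infinite values of $\phi$. In $\mathbf R^3$ take $\phi(t,x)=K\operatorname{dist}(x,C(t))$, with $K$ larger than the sum of $\sup|G|$ and the Lipschitz constant of $C(\cdot)$. Along a solution, $\operatorname{dist}(x(t),C(t))$ has negative derivative a.e. where it is positive. So a solution from $0$ would stay in $C(t)$ and solve the problem of Theorem 4.2. Existence therefore fails also for a finite $\phi$ that is Lipschitz in $(t,x)$.

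## 5. Existence in Hilbert space.

The floor $q$ of Section 4 is smooth in $t$ at each fixed point, but not uniformly so. The next hypothesis supplies a one-sided form of the missing uniformity. Related conditions on the time derivative of the energy appear in Mielke–Rossi–Savaré [11]. See also Rossi–Savaré [15] for the combination of chain rules with Young measures.

$\underline{H(\phi)_1}$: for a.e. $t\in T$ there is a function $m(t,\cdot):H\to\mathbf R$ such that
$$\phi_1(s,w)\ge\phi_1(t,w)+(s-t)\,m(t,w)-o(|s-t|)\quad\text{as }s\to t,$$
uniformly for $w$ in bounded subsets of $H$.

The hypothesis holds trivially if $\phi$ does not depend on $t$. It permits jumps and singular variation in $t$. We do not claim that it is necessary.

**Theorem 5.1.** *If hypotheses $H(\phi)$, $H(\phi)_1$, $H(G)_2$ hold and $x_0\in\operatorname{dom}\phi(0,\cdot)$, then $S(x_0)$ is a nonempty compact subset of $W^{1,1}(T,H)$.*

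PROOF: Consider a sequence with
$$\dot x_n=g_n+f-\eta_n,\qquad\eta_n(t)\in\partial\phi(t,x_n(t))\text{ a.e.},\qquad x_n(0)=x_0,$$
where $g_n$ is as in (a) or as in (b) of Lemma 2.2. A sequence of type (b) is obtained from Proposition 2.1 by defining $g_n$ on one grid interval after another. Both assertions follow if we show that a subsequence converges in $W^{1,1}$ to an element of $S(x_0)$.

Put $e_n(t)=\phi(t,x_n(t))$. By Proposition 2.1, $e_n$ is uniformly bounded, $\dot x_n$ and $\eta_n$ are bounded in $L^2$, and we may assume that $x_n\to x$ uniformly.

Put $e(t)=\phi(t,x(t))$. We have $e\le\liminf e_n$ everywhere, and $e_n\le e+\|\eta_n\|\,\|x_n-x\|$ a.e. So along a subsequence, $e_n\to e$ a.e. and in $L^1$.

*Step 1: an energy inequality.* Fix an integer $r\ge\sup_n\|x_n\|_\infty$, and let $V$ be the variation function of $h_r$. Apply $H(\phi)(2)$ to the point $x_n(t)$, and test the relation $\eta_n(s)\in\partial\phi(s,x_n(s))$ with the resulting $\hat x$. For a.e. $s$ and all $t<s$ we obtain
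$$e_n(s)-e_n(t)\le(\eta_n(s),x_n(s)-x_n(t))+C\|\eta_n(s)\|\,|\gamma_r(s)-\gamma_r(t)|+C(V(s)-V(t)).$$
Take $t=s-\tau$, divide by $\tau$ and let $\tau\downarrow0$. In the sense of distributions on $(0,b)$,

$$De_n\le\big[(\eta_n,\dot x_n)+C\|\eta_n\|\,|\dot\gamma_r|\big]dt+C\,DV.\tag{5.1}$$

The right sides are measures of bounded mass. Hence $e_n$ and $e$ agree a.e. with functions of bounded variation, whose derivatives we denote by $\dot e_n$ and $\dot e$. Writing $D^s$ for singular parts, (5.1) also gives $D^se_n\le C\,D^sV$.

*Step 2: comparison of the energy balances.* Put
$$\rho_n=\dot e_n-\dot e-(\eta_n,\dot x_n-\dot x).$$
We claim that $\rho_n^+\to0$ in $L^1(T)$. By (5.1),
$$\rho_n\le C\dot V+|\dot e|+\|\eta_n\|(C|\dot\gamma_r|+\|\dot x\|),$$
so the functions $\rho_n^+$ are uniformly integrable. Since $\eta_n$ is bounded in $L^2$, it suffices to prove the following. For each $R$ and a.e. $t$, we have $\limsup\rho_n(t)\le0$ along the indices with $\|\eta_n(t)\|\le R$.

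Fix a time $t$ at which $H(\phi)_1$ and all the inclusions hold and all the derivatives above exist. Both $t$ and $s$ will be taken in the set of full measure where $e_n$ and $e$ agree with their representatives of bounded variation.

Let $w_n=x_n(t)+\eta_n(t)$. Then
$$\phi_1(s,w_n)\le e_n(s)+\tfrac12\|w_n-x_n(s)\|^2,$$
with equality at $s=t$. Comparing with $H(\phi)_1$ on both sides of $t$, we find
$$m(t,w_n)=\dot e_n(t)-(\eta_n(t),\dot x_n(t)).$$

Now take $s>t$ and use $x(s)$ as a competitor in $\phi_1(s,w_n)$. If $\|\eta_n(t)\|\le R$, then $H(\phi)_1$ gives
$$\begin{aligned}(s-t)\rho_n(t)\le{}&e(s)-e_n(t)-(s-t)\dot e(t)+R\,\|x(s)-x_n(t)-(s-t)\dot x(t)\|\\&+\tfrac12\|x(s)-x_n(t)\|^2+o(s-t),\end{aligned}$$
where the last term does not depend on $n$. The upper limit of the right side as $n\to\infty$ is $o(s-t)$. Dividing by $s-t$ and letting $s\downarrow t$ proves the claim.

*Step 3: strong convergence.* By the equation,
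$$\|\dot x_n-\dot x\|^2=(g_n+f-\dot x,\ \dot x_n-\dot x)+\rho_n+\dot e-\dot e_n.$$
Moreover $-\dot e_n\,dt\le-De_n+C\,D^sV$.

We may assume that $\|\dot x_n-\dot x\|\to k$ weakly in $L^2(T)$. Pass to the limit against nonnegative test functions, using Lemma 2.2 and Step 2. We obtain
$$k^2\,dt\le\dot e\,dt-De+C\,D^sV=-D^se+C\,D^sV.$$
The right side is a singular measure, so $k=0$. Thus $\dot x_n\to\dot x$ in $L^1(T,H)$, and a.e. along a subsequence.

For a.e. $t$, upper semicontinuity and compactness of $G(x(t))$ provide a norm cluster point $g\in G(x(t))$ of the sequence $g_n(t)$. The graph of $\partial\phi(t,\cdot)$ is closed, so $g+f(t)-\dot x(t)\in\partial\phi(t,x(t))$. Hence $x\in S(x_0)$. ∎

**Remarks.** Let $\phi(t,\cdot)=\delta_{C(t)}$, where $C(t)$ is nonempty, compact, convex and Lipschitz in $t$. With $\eta=w-\operatorname{proj}_{C(t)}w$ we have
$$\phi_1(s,w)\ge(\eta,w)-\tfrac12\|\eta\|^2-\sigma_{C(s)}(\eta),$$
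with equality at $s=t$. So $H(\phi)_1$ holds if, for a.e. $t$, the map $s\mapsto\sigma_{C(s)}$ is differentiable at $t$ uniformly on the unit ball.

It also holds for polytopes $C(t)=\{x\in\mathbf R^n:(a_i,x)\le c_i(t),\ i=1,\dots,l\}$ with fixed $a_i$ and Lipschitz $c_i$. Indeed, write $\eta=\sum\mu_ia_i$ with $\mu_i\ge0$, using linearly independent active normals. Then $\mu_i\le C\|\eta\|$ and $\sigma_{C(s)}(\eta)\le\sum\mu_ic_i(s)$, with equality at $s=t$.

## 6. Example.

We apply Theorem 5.1 to the parabolic operator considered in [13], now under relay feedback. Let $Z\subset\mathbf R^n$ be a bounded domain, $c_1,\dots,c_l\in L^2(Z)$ and $\theta_1,\dots,\theta_l\in\mathbf R$. Consider

$$(**)\quad\left\{\begin{array}{l}\dfrac{\partial x}{\partial t}-\operatorname{div}(a(t,z)\nabla x)+\partial j(x)\ni f(t,z)+\displaystyle\sum_{i=1}^l\omega_i(t)c_i(z)\\[2mm]\omega_i(t)\in\{-1,1\},\qquad\omega_i(t)\Big(\displaystyle\int_Zc_i(z)x(t,z)\,dz-\theta_i\Big)\ge0\\[2mm]x|_{\partial Z}=0,\qquad x(0,\cdot)=x_0\end{array}\right\}$$

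The matrix $a$ is symmetric, bounded, measurable, uniformly positive definite, and Lipschitz in $t$ uniformly in $z$. The function $j:\mathbf R\to[0,+\infty]$ is convex and lower semicontinuous, with $j(0)=0$.

We understand $(**)$ as the inclusion $(*)$ in $H=L^2(Z)$, with
$$\phi(t,x)=\frac12\int_Za(t,z)\nabla x\cdot\nabla x\,dz+\int_Zj(x)\,dz$$
on $H_0^1(Z)$ and $\phi=+\infty$ elsewhere. The set $G(x)$ consists of the admissible sums $\sum\omega_ic_i$.

The multifunction $G$ has finite range and closed graph, and it is contained in the subdifferential of $\sum_i|(c_i,x)-\theta_i|$. So $H(G)_2$ holds. Hypothesis $H(\phi)$ holds with $\hat x=x$, by Rellich's theorem and the estimate $|\phi(s,x)-\phi(t,x)|\le C|s-t|\phi(t,x)$.

To check $H(\phi)_1$, let $u_t(w)$ be the minimizer in the definition of $\phi_1(t,w)$, and let $w$ range over a bounded set. Then $u_t(w)$ is bounded in $H_0^1(Z)$. The variational inequalities for the minimizers give
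$$\|u_s(w)-u_t(w)\|_{H_0^1}\le C|s-t|,$$
$$\|u_t(w)-u_t(w')\|^2_{H_0^1}\le C\|w-w'\|_{L^2}\|u_t(w)-u_t(w')\|_{L^2}.$$
By the second estimate and Rellich's theorem, the functions $u_t(w)$ form, for fixed $t$, a relatively compact subset of $H_0^1(Z)$. By the first,
$$\begin{aligned}\phi_1(s,w)-\phi_1(t,w)&\ge\phi(s,u_s(w))-\phi(t,u_s(w))\\&\ge\frac12\int_Z(a(s,z)-a(t,z))\nabla u_t(w)\cdot\nabla u_t(w)\,dz-C|s-t|^2.\end{aligned}$$

For a.e. $t$, the quotients $(a(s,z)-a(t,z))/(s-t)$ converge boundedly to $\partial_ta(t,z)$ for a.e. $z$. Their integrals against functions in a compact subset of $L^1(Z)$ therefore converge uniformly. So $H(\phi)_1$ holds with
$$m(t,w)=\frac12\int_Z\partial_ta(t,z)\nabla u_t(w)\cdot\nabla u_t(w)\,dz.$$

Thus, for $f\in L^2(T\times Z)$ and $x_0\in H_0^1(Z)$ with $j(x_0)\in L^1(Z)$, problem $(**)$ has a solution in which every relay takes only the values $\pm1$. The set of these solutions is compact in $W^{1,1}(T,L^2(Z))$. Every lower semicontinuous terminal cost therefore attains its infimum on it, without any convexification of the dynamics.
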